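# Tight Computational Limits for Instance-Optimal Pure Exploration in Bilinear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how close an efficient algorithm can come to the instance-optimal sample complexity of pure exploration in low-rank bilinear bandits. In linear bandits, optimal design attains this benchmark in polynomial time. We show that in bilinear bandits the best achievable factor is $d^{1-o(1)}$, where $d$ is the smaller of the two dimensions. We give an efficient algorithm that loses a factor $O(d)$ at every rank, with no spectral assumption. Conversely, unless NP has randomized subexponential algorithms, no efficient algorithm loses only $d^{1-\varepsilon}$. This holds at rank three with all three singular values in $[1,2]$, although a computationally unbounded algorithm loses only a constant. The lower bound persists for many diverse tasks that share a three-dimensional representation.

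## 1 Introduction

In a bilinear bandit (Jun et al., 2019), the learner picks a left arm $x\in\mathbb R^{d_1}$ and a right arm $z\in\mathbb R^{d_2}$, and observes $x^\top\Theta z$ plus noise. The unknown matrix $\Theta$ has rank at most $r$. In pure exploration, the learner must name the best pair with error probability at most $\delta$, using few samples. In the multi-task version, $M$ such matrices share unknown column and row spaces of dimensions $k_1$ and $k_2$.

Mukherjee et al. (2023) introduced these two problems and the algorithm GOBLIN. They state sample complexities with leading terms $\widetilde O((d_1+d_2)r/\Delta^2)$ and $\widetilde O(M(k_1+k_2)r/\Delta^2)$, where $\Delta$ is the smallest gap. Their single-task baseline is RAGE (Fiez et al., 2019), which ignores the rank and needs $\widetilde O(d_1d_2/\Delta^2)$ samples. At constant rank, the stated saving is thus of order $d=\min(d_1,d_2)$.

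RAGE has a guarantee of a stronger kind: on every linear instance it is within logarithmic factors of the information-theoretic optimum. Later algorithms attain the optimum as $\delta\to0$ (Degenne et al., 2020; Jedra and Proutiere, 2020). The analysis of GOBLIN passes through a RAGE-type instance quantity, so instance optimality is the natural improvement to seek.

Existing results do not say whether this is possible. The lower bounds of Lu et al. (2021), Jang et al. (2024) and Jedra et al. (2024) for low-rank bandits are statistical. Computational barriers are known for the regret lower bound of Markov decision processes (Boone and Maillard, 2025), for query-optimal learning of general reward classes (Brukhim et al., 2025), and for robust bandits (Kosoy and Pathak, 2026). Closest to our setting, weighted rank-one approximation is NP-hard (Gillis and Glineur, 2011). There, however, an adversary sets the weights. A bandit learner sets its own weights and may sample every pair. It can always use product weights, for which low-rank approximation is a singular value decomposition (SVD). This leaves two questions:

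> **1) Within what factor of the instance optimum can an efficient single-task algorithm identify the best pair?**
>
> **2) Does a low-dimensional representation shared by many tasks remove this loss?**

We answer both, under a standard complexity assumption.

**1)** We give an efficient algorithm that is within a factor $O(d)$ of the optimum on every instance. With unlimited computation, the same scheme is within a constant (Theorem 1).

**2)** Our main result is that no efficient algorithm is within a factor $d^{1-\varepsilon}$, even at rank three (Theorem 2). Computation can therefore cost essentially as much as low rank is meant to save.

**3)** The same loss, in the ambient dimension, occurs for diverse tasks with $k_1=k_2=r=3$ (Theorem 3).

None of our proofs relies on the bounds stated for GOBLIN.

**Preliminaries:** The arm sets $\mathcal X,\mathcal Z$ are finite, explicitly listed, contained in the unit balls, and span their spaces. The noise is standard Gaussian. Let $\mathcal W=\mathcal X\times\mathcal Z$ and $N=|\mathcal W|$. For $w=(x,z)$ write $\langle w,E\rangle=x^\top Ez$. For a distribution $\lambda$ on $\mathcal W$, called a design, write $\|E\|_\lambda^2=\sum_w\lambda_w\langle w,E\rangle^2$.

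Suppose $\Theta$ has a unique best pair $w_*$, with gap $\Delta$ to the second best. Let $\mathrm{Alt}(\Theta)$ be the set of matrices of rank at most $r$ for which $w_*$ is not the unique best pair. Define
$$
\phi_\Theta(\lambda)=\inf_{\Theta'\in\mathrm{Alt}(\Theta)}\|\Theta'-\Theta\|_\lambda^2,
\qquad
T^*(\Theta)=\frac{2}{\max_\lambda\phi_\Theta(\lambda)} .
$$
The *characteristic time* $T^*$ is the coefficient of $\log(1/\delta)$ in the standard instance lower bound (Garivier and Kaufmann, 2016). The uniform design shows that $T^*\le 4N/\Delta^2$.

An algorithm is *$\delta$-correct* on a class if, on each member, it returns a suboptimal pair with probability at most $\delta$. It is *$\kappa$-competitive* if, on each member with a unique best pair and for all $\delta\le1/4$, its number of samples $\tau$ satisfies
$$
\mathbb E\tau\le\kappa\,T^*(\Theta)\log(1/\delta)+\mathrm{poly}(\text{input length},1/\Delta).
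$$
The additive polynomial is arbitrary, which only strengthens the lower bounds.

An algorithm is *efficient* if its running time is polynomial in the input length, $\log(1/\delta)$, and the number of samples drawn so far. The lower bounds concern randomized Turing machines with rational inputs. In the upper bound we follow the usual convention of exact arithmetic and exact SVDs.

## 2 Instance-Optimal Pure Exploration in Single-Task Bilinear Bandits

### 2.1 Certifying the Best Pair with Product Designs

To stop, a learner must rule out every low-rank alternative. Under a product design $\mu\otimes\nu$, the norm $\|\cdot\|_\lambda$ is a Frobenius norm after a change of basis. The nearest alternative can then be found up to a constant factor (Lemma 1). Restricting to product designs costs a factor $O(d)$ (Lemma 2). Together, these give an efficient routine that maps $\widehat\Theta$ to a design $\lambda$ and a number $\underline\phi$ with
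$$
\phi_{\widehat\Theta}(\lambda)\ \ge\ \underline\phi\ \ge\ \frac{\max_{\lambda'}\phi_{\widehat\Theta}(\lambda')}{120\,d}. \tag{1}
$$

**Algorithm 1.** For phases $\ell=1,2,\dots$, set $n_\ell=2^\ell$ and $\beta_\ell=2N+3\log(2\ell^2/\delta)$.

1. **(Stage 1: estimate.)** Pull every pair $\lceil n_\ell/N\rceil$ times. Let $\widehat\Theta$ be the least-squares fit of rank at most $r$ to these samples. If its best pair is not unique, go to the next phase.
2. **(Stage 2: certify.)** Compute $\lambda$ and $\underline\phi$ as in (1). Pull each $w$ another $\lceil n_\ell\lambda_w\rceil$ times, and let $\bar r_w$ be the average of these new rewards.
3. Return the best pair of $\widehat\Theta$ if
$$\Big(\sum_w\lambda_w(\bar r_w-\langle w,\widehat\Theta\rangle)^2\Big)^{1/2}+\sqrt{\beta_\ell/n_\ell}<\sqrt{\underline\phi}.$$

### 2.2 Gadgets for the Hard Instances

To beat the factor $d$, a design must choose its left arms according to the right arm. The following object isolates this choice.

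**Definition 1.** A *gadget* consists of:

- a finite set $\mathcal Y$ of *probes* in the unit ball of $\mathbb R^p$, containing the standard basis;
- a finite set $\Omega$ of *views*;
- *targets* $(x_t,z_t)_{t\in[K]}$, where $x_t\in\mathbb R^p$ is a unit vector and $z_t$ is a probability vector on $\Omega$.

The gadget is *$a$-cheap* if there are weights $\pi_{y\omega}\ge0$ of total $a$ such that, with $A_\omega=\sum_y\pi_{y\omega}yy^\top$ and $1/0=\infty$,
$$
\sum_{\omega:\,z_t(\omega)>0}\frac{z_t(\omega)^2}{\operatorname{tr}(A_\omega\Gamma)}\le\frac1{x_t^\top\Gamma x_t}\qquad\text{for all }t\text{ and all }\Gamma\succeq0. \tag{2}
$$
It is *$b$-costly* if there is a random triple $(t,u,v)\in[K]\times\mathbb R^p\times\mathbb R^\Omega$ with $x_t^\top u=z_t^\top v=1$, $\|u\|\le p$, $\|v\|\le|\Omega|$, and
$$
\mathbb E[v_\omega^2\,uu^\top]\preceq I/b\qquad\text{for all }\omega. \tag{3}
$$

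Taking $\Gamma=uu^\top$ in (2) and applying Cauchy–Schwarz gives
$$
(x_t^\top u)^2(z_t^\top v)^2\le\sum_{y,\omega}\pi_{y\omega}(y^\top u)^2v_\omega^2\qquad\text{for all }t,u,v. \tag{4}
$$
So in a cheap gadget, a budget of $a$ exposes every rank-one matrix that moves a target. In a costly gadget, some such matrix escapes any budget much smaller than $b$.

### 2.3 Sample Complexity Analysis

**Theorem 1.** *Algorithm 1 is efficient, and it is $\delta$-correct and $O(d)$-competitive on all matrices of rank at most $r$. If Stage 2 instead maximizes $\phi_{\widehat\Theta}$ exactly, the resulting algorithm is $\delta$-correct and $O(1)$-competitive.*

Let $\mathcal M_3$ be the class of matrices of rank exactly three whose nonzero singular values lie in $[1,2]$.

**Theorem 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{n^{o(1)}})$, and fix $\varepsilon>0$ and $r=3$. No efficient algorithm is $\delta$-correct and $d^{1-\varepsilon}$-competitive on $\mathcal M_3$. No polynomial-time algorithm approximates $T^*$ on $\mathcal M_3$ within a factor $d^{1-\varepsilon}$. Both statements hold even for arm sets with $\log N\le(\log d)^{1+\varepsilon}$.*

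**Discussion 1.** The two theorems determine the optimal exponent of $d$. The complexity assumption follows from the randomized Exponential Time Hypothesis. The learner in Theorem 2 receives the rank and the spectral and norm bounds that GOBLIN takes as input, and it only has to be correct when these hold. The bound on $\log N$ shows that the loss cannot be absorbed into polylogarithmic factors in the number of arms.

The hard instances are rectangular, with $d_2$ much larger than $d_1$. Their third singular direction is visible only through short arms, which the model of Mukherjee et al. (2023) allows.

**Proof (Overview) of Theorem 2:** **Step 1 (Assignments as directions).** We start from a hard list of conjunctions. The left factor $u$ of a rank-one perturbation encodes a truth assignment. Each view carries a conjunction and a few probes, which detect $u$ unless the conjunction is satisfied.

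**Step 2 (Hiding all other directions).** We apply a large group of signed permutations to this configuration. Given a view, its probes are known, while the vector of a satisfying assignment is spread over nearly all dimensions. The gadget is then costly if a good assignment exists and cheap otherwise, with $b/a\ge p^{1-5\varepsilon}$ (Lemma 3). The masking borrows the Pauli one-time pad (Ambainis et al., 2000) and stabilizer averaging (Gottesman, 1997). We restrict the pad to low-degree polynomials, which keeps the group small.

**Step 3 (Tensoring).** Tensor powers preserve this exponent and make the size nearly polynomial in the dimension (Lemma 4).

**Step 4 (Embedding).** A rank-two reward matrix makes the targets the only near-optimal competitors. The third unit of rank is left free for the perturbation (Lemma 5).

**Step 5 (Total samples).** A competitive learner stops early on cheap gadgets and cannot stop early on costly ones. Simulating it decides an NP-hard problem (Appendix A.4).

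## 3 Multi-task Representation Learning

Now $M$ tasks share the arm sets $\mathcal X,\mathcal Z$. Each sample is one pull in one task, and the learner must return all $M$ best pairs. Designs range over task–pair combinations. We define $T^*$ as before. The alternatives are now all tuples $(B_1S_mB_2^\top)_{m\le M}$, with $S_m\in\mathbb R^{k_1\times k_2}$ of rank at most $r$, in which some task's best pair is no longer uniquely best. The proof of Theorem 1 shows, with $MN$ in place of $N$, that this benchmark is attainable up to a constant with unlimited computation.

We use strong forms of the two assumptions of Mukherjee et al. (2023).

**Assumption 1 (Low-rank tasks).** $\Theta_m=B_1S_mB_2^\top\in\mathcal M_3$ for all $m$, with $k_1=k_2=r=3$.

**Assumption 2 (Diverse tasks).** The third singular value of $\frac1M\sum_m\Theta_m$ is at least $1$.

**Theorem 3.** *Under the complexity assumption of Theorem 2, for every $\varepsilon>0$, no efficient algorithm is $\delta$-correct and $d^{1-\varepsilon}$-competitive on the instances satisfying Assumptions 1 and 2. This holds even when $M\ge d_1d_2$.*

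**Discussion 2.** If $B_1$ and $B_2$ were revealed, each task would be a nine-dimensional linear bandit, for which efficient instance-optimal algorithms exist. The loss in Theorem 3 therefore comes from certifying the representation.

**Proof (Overview) of Theorem 3:** We add $M-1$ easy tasks to the hard instance, all with the same column and row spaces. They change $T^*$ by at most a constant factor in the cheap case. In the costly case we perturb all tasks identically, so no task reveals the perturbation faster than the first (Appendix A.5).

## 4 Conclusions and Future Directions

Efficient pure exploration in single-task bilinear bandits can be within a factor $O(d)$ of the instance optimum, and this exponent cannot be lowered unless NP has randomized subexponential algorithms. We leave open the optimal factor when $d_1=d_2$, and at ranks one and two. We also do not prove a multi-task upper bound matching Theorem 3.

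## A Appendix

### A.1 Probability Tools and Previous Results

**Fact 1** (Laurent and Massart, 2000). $\mathbb P(\chi^2_N>2N+3x)\le e^{-x}$ for $x>0$.

**Fact 2** (Kiefer–Wolfowitz; Lattimore and Szepesvári, 2020, Chapter 21). One can efficiently compute a distribution $\mu$ on $\mathcal X$ with $x^\top\Sigma_\mu^{-1}x\le2d_1$ for all $x\in\mathcal X$, where $\Sigma_\mu=\mathbb E_\mu xx^\top$.

**Fact 3** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). With $k$ experts, $T$ rounds and gains in $[0,G]$, exponential weights has regret at most $G\sqrt{T\log k/2}$.

**Fact 4** (change of measure; Kaufmann et al., 2016). Let $\mathcal E$ be an event determined by the first $n$ samples, and let $N_w$ count the pulls of $w$ among them. If $\mathbb P_{\Theta'}(\mathcal E)\le\delta$, then
$$\mathbb P_\Theta(\mathcal E)\log(1/\delta)\le\log2+\tfrac12\sum_w\mathbb E_\Theta[N_w]\langle w,\Theta'-\Theta\rangle^2 .$$

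**Fact 5** (Samorodnitsky and Trevisan, 2000). For every $\varepsilon>0$ there are an integer $q$ and rationals $0<\sigma_0<\gamma_0<1$ with $\gamma_0\ge\sigma_0^\varepsilon$ such that the following is NP-hard. Given a list of conjunctions of at most $q$ literals, distinguish between:

- YES: some assignment satisfies at least a $\gamma_0$ fraction of the list;
- NO: every assignment satisfies at most a $\sigma_0$ fraction.

This form follows from their nonadaptive verifier with $2k+k^2$ queries, at most $4^k$ accepting patterns per random string, completeness at least $1/2$, and soundness at most $2^{1-k^2}$. List all accepting patterns as conjunctions. If there are fewer than half as many patterns as random strings, the input is a NO instance. Otherwise the claim holds with $\gamma_0=2^{-2k-1}$ and $\sigma_0=2^{2-k^2}$, for $k$ large.

### A.2 Single-Task Upper Bound Proofs

By symmetry assume $d=d_1$. Let $\widehat\Theta$ have rank at most $r$ and a unique best pair $(\hat x,\hat z)$, and write $\phi=\phi_{\widehat\Theta}$.

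**Lemma 1.** *If $\lambda=\mu\otimes\nu$ with $\Sigma_\mu,\Sigma_\nu$ invertible, one can efficiently find $\Theta'\in\mathrm{Alt}(\widehat\Theta)$ with $\|\Theta'-\widehat\Theta\|_\lambda^2\le20\,\phi(\lambda)$.*

*Proof.* We treat each competitor $(x,z)$ separately. Let $g>0$ be its gap, and put
$$A=\Sigma_\mu^{1/2}\widehat\Theta\Sigma_\nu^{1/2},\qquad Y=\Sigma_\mu^{-1/2}(xz^\top-\hat x\hat z^\top)\Sigma_\nu^{-1/2}.$$
The problem is to minimize $\|E\|_F$ subject to $\operatorname{rank}(A+E)\le r$ and $\langle Y,E\rangle\ge g$.

Write $A=UDV^\top$ with $r$ orthonormal columns on each side. Let $\sigma\ge0$ be the smallest diagonal entry of $D$, with singular vectors $u_r,v_r$. For any matrix $F$ put $F_\perp=(I-UU^\top)F(I-VV^\top)$.

Let $E$ be feasible and $\rho=\|E\|_F$. We claim that
$$\|E_\perp\|_F\le\rho,\qquad \sigma\|E_\perp\|_F\le2\rho^2 .$$
The first bound is clear, and it implies the second if $\rho\ge\sigma/2$. Otherwise $D+U^\top EV$ has an inverse of norm at most $2/\sigma$. The rank constraint forces its Schur complement in $A+E$ to vanish, which gives the second bound.

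Since $Y_\perp$ has rank at most two,
$$g\le\|Y-Y_\perp\|_F\,\rho+\sqrt2\,\|Y_\perp\|_{\rm op}\|E_\perp\|_F .$$

*Case 1: the first term is at least $g/2$.* Then some $Y'\in\{UU^\top Y,\ YVV^\top\}$ has $\|Y'\|_F^2\ge g^2/(8\rho^2)$. The matrix $gY'/\|Y'\|_F^2$ is feasible and has squared norm at most $8\rho^2$.

*Case 2: the second term is at least $g/2$.* Let $u',v'$ be top singular vectors of $Y_\perp$, and let $h=g/\|Y_\perp\|_{\rm op}\le2\sqrt2\|E_\perp\|_F$. In $A$, replace $\sigma u_rv_r^\top$ by
$$(\sqrt\sigma u_r\pm\sqrt h\,u')(\sqrt\sigma v_r\pm\sqrt h\,v')^\top ,$$
choosing the common sign so that the cross terms have nonnegative inner product with $Y$. This change is feasible, and its squared norm is $h^2+2\sigma h\le(8+8\sqrt2)\rho^2\le20\rho^2$.

The candidates in both cases do not depend on $E$. Return the best candidate over all competitors. ∎

**Lemma 2.** *A design $\lambda$ and a number $\underline\phi$ satisfying (1) can be computed efficiently.*

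*Proof.* Take $\mu$ from Fact 2. By Cauchy–Schwarz, $(x^\top Ez)^2\le2d\,\mathbb E_{x'\sim\mu}(x'^\top Ez)^2$. Hence any design $\lambda'$ with right marginal $\nu$ satisfies $\phi(\lambda')\le2d\,\phi(\mu\otimes\nu)$.

Run exponential weights over $\mathcal Z$ for $\lceil2|\mathcal Z|^2\log|\mathcal Z|\rceil+1$ rounds. In round $i$, let $\nu_i$ be the average of the current distribution and the uniform one. Apply Lemma 1 to $\mu\otimes\nu_i$ to get $\Theta_i$, and put
$$c_i(z)=\mathbb E_{x\sim\mu}\big(x^\top(\Theta_i-\widehat\Theta)z\big)^2,\qquad\psi_i=\langle\nu_i,c_i\rangle>0.$$
Use the gains $c_i/\psi_i$, which lie in $[0,2|\mathcal Z|]$. The algorithm gains at most $2$ per round. By Fact 3, every $\nu$ gains at most $3$ per round on average. So for every $\nu$ some round has
$$\phi(\mu\otimes\nu)\le\langle\nu,c_i\rangle\le3\psi_i .$$
Choose $i$ with the largest $\psi_i$, and return $\lambda=\mu\otimes\nu_i$ and $\underline\phi=\psi_i/20$. ∎

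**Proof of Theorem 1.** The fit in Stage 1 uses equal weights on a product set, so it is a projection followed by a truncated SVD. With Lemma 2, this proves efficiency.

*Correctness.* By Fact 1, in phase $\ell$,
$$\sum_w\lambda_w(\bar r_w-\langle w,\Theta\rangle)^2\le\beta_\ell/n_\ell \tag{5}$$
fails with probability at most $\delta/(2\ell^2)$. If (5) holds and the algorithm stops, then $\|\Theta-\widehat\Theta\|_\lambda^2<\phi_{\widehat\Theta}(\lambda)$. Thus $\Theta\notin\mathrm{Alt}(\widehat\Theta)$ and the answer is right. A union bound over phases gives $\delta$-correctness.

*Sample complexity.* Let $\rho=\sqrt{2/T^*(\Theta)}$ and $\eta=\max_w|\langle w,\widehat\Theta-\Theta\rangle|$. The least-squares error is at most twice the Euclidean norm of the noise in the table of averages. So with probability at least $1-e^{-3}$,
$$\eta\le2\sqrt{N(2N+9)/n_\ell}\le7N/\sqrt{n_\ell}.$$
If $\eta<\rho$, then $\widehat\Theta\notin\mathrm{Alt}(\Theta)$. The two matrices then have the same alternatives, and $\max\phi_{\widehat\Theta}\ge(\rho-\eta)^2$. Under (5), the algorithm stops as soon as
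$$\eta+2\sqrt{\beta_\ell/n_\ell}<(\rho-\eta)/\sqrt{120d}.$$
Hence, for an absolute constant $C$, each phase with $n_\ell\ge CdT^*(N^2+\log(\ell/\delta))$ stops with conditional probability at least $3/4$. Since $\log\ell\le\sqrt{n_\ell}$, this covers every phase with
$$n_\ell\ge2CdT^*(N^2+\log(1/\delta))+(2CdT^*)^2 .$$
A phase uses at most $2(n_\ell+N)$ samples. Summing the geometric series and using $T^*\le4N/\Delta^2$ gives
$$\mathbb E\tau\le O(d)\,T^*\log(1/\delta)+\mathrm{poly}(N,1/\Delta).$$
With exact maximization, the same proof applies with $1$ in place of $120d$. ∎

### A.3 Single-Task Lower Bound Proofs

Fix $\varepsilon\in(0,1/6)$. In Lemma 3 the implicit constants may depend on $\varepsilon$.

**Lemma 3.** *Consider a list as in Fact 5, with fewer than $n$ variables and at most $n$ conjunctions, where $n$ is a sufficiently large power of two. For some $s=2^{O((\log\log n)^2)}$, one can construct in time $2^s$ a rational gadget and numbers $1\le a\le b$ with*
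$$b/a\ge p^{1-5\varepsilon},\qquad n\le p\le|\Omega|,\qquad |\mathcal Y|,\,|\Omega|,\,K,\,b\le2^s .$$
*The gadget is $a$-cheap in the NO case and $b$-costly in the YES case.*

*Proof.* **Step 1 (Tests).** Label the variables by the nonzero elements of $V=\mathbb F_2^{\log_2n}$, adding unused variables if necessary. A literal $(j,\beta)$ asserts that variable $j$ has value $\beta\in\{\pm1\}$. Put
$$c=2\lceil1/\varepsilon\rceil\log_2n,\qquad L=2^c,\qquad R=\lceil\log L/\log(1/\sigma_0)\rceil .$$
A *test* is the conjunction of an ordered $R$-tuple of members of the list. By repeating literals, we give every test exactly $Q=2^h=O(\log n)$ literals $(j_i,\beta_i)$, indexed by $i\in\mathbb F_2^h$, with $h\ge2$.

In the NO case, every assignment satisfies at most a $1/L$ fraction of the tests. In the YES case, some assignment satisfies at least a fraction $\gamma=\gamma_0^R\ge(\sigma_0/L)^\varepsilon$.

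**Step 2 (The group).** For $(\zeta,f,g)\in\mathbb F_2\times V\times V$, define a signed permutation of $\mathbb R^V$ by
$$G(\zeta,f,g)\,e_j=(-1)^{\zeta+g\cdot j}e_{j+f}.$$
These multiply as
$$G(\zeta,f,g)\,G(\zeta',f',g')=G(\zeta+\zeta'+g\cdot f',\,f+f',\,g+g'). \tag{6}$$
Let $\Xi=\mathbb F_2^c$ and $\mathbb R^p=\mathbb R^\Xi\otimes\mathbb R^V$, so that $p=Ln$. Let $\mathcal P$ consist of the block-diagonal matrices whose block at $\xi\in\Xi$ is $G(\zeta(\xi),f(\xi),g(\xi))$. Here the coordinates of $f$ and $g$ are polynomials over $\mathbb F_2$ of degree at most $h+1$, and $\zeta$ has degree at most $2h+2$. By (6), $\mathcal P$ is a group, and
$$\log_2|\mathcal P|\le(2\log_2n+1)(c+1)^{2h+2}=2^{O((\log\log n)^2)} .$$

For a literal $(j,\beta)$, define $\zeta_\beta$ by $(-1)^{\zeta_\beta}=-\beta$, and set
$$S_{j,\beta}=\{(\theta\zeta_\beta,\ \theta j,\ g):\ \theta\in\mathbb F_2,\ g\cdot j=0\}.$$
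This is a linear space of the same dimension as $V$. By (6), $G$ is a homomorphism on it. Each of its matrices fixes $e_0-\beta e_j$. Averaging over $g$ annihilates every basis vector other than $e_0$ and $e_j$. Averaging also over $\theta$ gives
$$\mathbb E_{S_{j,\beta}}\,G=\tfrac12(e_0-\beta e_j)(e_0-\beta e_j)^\top . \tag{7}$$

**Step 3 (The gadget).** A *check* $\chi$ is a test together with an affine map $B:\Xi\to\mathbb F_2^h$. Let $\mathcal C$ be the set of all checks. Define
$$
x=\frac1{\sqrt L}\sum_{\xi}e_\xi\otimes e_0,\qquad
y_{\chi,i}=\frac1{2\sqrt L}\sum_{\xi:\,B\xi=i}e_\xi\otimes(e_0-\beta_ie_{j_i}).
$$
These vectors are rational, with $\|x\|=1$ and $\|y_{\chi,i}\|\le1$.

Fix linear bijections $\iota_i:V\to S_{j_i,\beta_i}$. Let $\mathcal H_\chi$ consist of the block-diagonal matrices with blocks $G(\iota_{B\xi}(F\xi))$, where $F:\Xi\to V$ ranges over all affine maps. The indicator of $B\xi=i$ has degree at most $h$, so $\mathcal H_\chi$ is a subgroup of $\mathcal P$. It fixes every $y_{\chi,i}$. Its order is $n^{c+1}$, so its index $J$ does not depend on $\chi$.

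The gadget is as follows.

- The views are the pairs $(\chi,P\mathcal H_\chi)$ of a check and a left coset.
- The probes are the standard basis and all vectors $Py_{\chi,i}$ with $P\in\mathcal P$.
- The targets are indexed by $P\in\mathcal P$. We set $x_P=Px$ and let $z_P$ be uniform on $\{(\chi,P\mathcal H_\chi):\chi\in\mathcal C\}$.

Put
$$a=25Q^2(Q+n)J,\qquad b=\gamma^2LJ/n .$$
Since $n\le L^{\varepsilon/2}$, for large $n$ we have $b/a\ge L^{1-4\varepsilon}\ge p^{1-5\varepsilon}$. Also $L^2\le|\mathcal C|\le n^R2^{h(c+1)}$, which gives the size bounds.

**Step 4 (The NO case is cheap).** At the view $\omega=(\chi,P\mathcal H_\chi)$ use
$$A_\omega=\frac{25Q^2}{|\mathcal C|}\Big(\sum_iPy_{\chi,i}y_{\chi,i}^\top P^\top+\frac IL\Big).$$
This depends only on the coset. Writing $I$ as a sum over basis probes, the total weight is $a$.

Fix a target $P$ and a matrix $\Gamma\succeq0$, and write $P^\top\Gamma P=UU^\top$. If $U^\top x=0$, then (2) is trivial. Otherwise normalize so that $\|U^\top x\|=1$, which implies $\|U\|_F\ge1$. Inequality (2) becomes
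$$
\mathbb E_{\chi}\ \frac1{\sum_i\|U^\top y_{\chi,i}\|^2+\|U\|_F^2/L}\le25Q^2 . \tag{8}
$$

Let $U_{\xi,j}$ denote the rows of $U$, and put $\bar U_j=L^{-1/2}\sum_\xi U_{\xi,j}$. Then $\|\bar U_0\|=1$. Assign to variable $j$ the sign of $\langle\bar U_j,\bar U_0\rangle$, breaking ties arbitrarily. All but a $1/L$ fraction of the tests contain a literal $(j_i,\beta_i)$ that is false under this assignment. Fix such a test and literal. Taking the inner product with $\bar U_0$ shows that $\|\bar U_0-\beta_i\bar U_{j_i}\|\ge1$.

For uniform $B$, the values $B\xi$ are uniform and pairwise independent. Therefore
$$2Q\,U^\top y_{\chi,i}=\frac1{\sqrt L}\sum_\xi Q\,\mathbf 1[B\xi=i]\,(U_{\xi,0}-\beta_iU_{\xi,j_i})$$
has mean $\bar U_0-\beta_i\bar U_{j_i}$ and total variance at most $2Q\|U\|_F^2/L$. By Chebyshev's inequality, its norm is below $1/2$ with probability at most $8Q\|U\|_F^2/L$.

So the denominator in (8) is at least $1/(16Q^2)$, except on a set of checks of probability at most $(1+8Q\|U\|_F^2)/L$. It is always at least $\|U\|_F^2/L$. The expectation is thus at most $16Q^2+1+8Q\le25Q^2$.

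**Step 5 (The YES case is costly).** Let $(\alpha_j)$ be an assignment satisfying a fraction $\gamma'\ge\gamma$ of the tests. Put
$$\bar u=e_0+\sum_{j\ne0}\alpha_je_j,\qquad u^\circ=\frac1{\sqrt L}\sum_\xi e_\xi\otimes\bar u .$$
Draw $P\in\mathcal P$ uniformly and set $u=Pu^\circ$. Let $v$ equal $1/\gamma'$ on the views $(\chi,P\mathcal H_\chi)$ whose test is satisfied, and $0$ elsewhere. Then $x_P^\top u=z_P^\top v=1$. Also $\|u\|^2=n$ and $\|v\|\le\|v\|_1=|\mathcal C|\le|\Omega|$.

Fix a view $\omega=(\chi,P_0\mathcal H_\chi)$. If its test is not satisfied, then $v_\omega=0$. Otherwise $v_\omega\ne0$ with probability $1/J$. Conditionally on this event, $P=P_0H$ with $H$ uniform in $\mathcal H_\chi$.

The blocks $H(\xi)$ are pairwise independent, because the values $F\xi$ are. Every literal of the test is true, so $\bar u\perp e_0-\beta_ie_{j_i}$ for all $i$. By (7), $\mathbb E\,H(\xi)\bar u=0$ for every $\xi$. Hence $\mathbb E[Hu^\circ u^{\circ\top}H^\top]$ is block diagonal, and each block has trace $n/L$. It follows that
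$$\mathbb E[v_\omega^2uu^\top]\preceq\frac{n}{\gamma^2JL}\,I=I/b .\qquad∎$$

The *product* of two gadgets has probes $y\otimes y'$, views $\Omega\times\Omega'$, and targets $(x_t\otimes x'_{t'},\,z_t\otimes z'_{t'})$.

**Lemma 4.** *The product of an $a$-cheap and an $a'$-cheap gadget is $aa'$-cheap. The product of a $b$-costly and a $b'$-costly gadget is $bb'$-costly.*

*Proof.* For the first claim use product weights, which give the matrices $A_\omega\otimes A'_{\omega'}$. For fixed $\omega$, the functional $A'\mapsto\operatorname{tr}((A_\omega\otimes A')\Gamma)$ is represented by a positive semidefinite matrix. So (2) for the second gadget gives
$$\sum_{\omega'}\frac{z'_{t'}(\omega')^2}{\operatorname{tr}((A_\omega\otimes A'_{\omega'})\Gamma)}\le\frac1{\operatorname{tr}((A_\omega\otimes x'_{t'}x_{t'}'^{\top})\Gamma)} .$$
Multiply by $z_t(\omega)^2$ and sum over $\omega$. Then apply (2) for the first gadget to the functional $A\mapsto\operatorname{tr}((A\otimes x'_{t'}x_{t'}'^\top)\Gamma)$.

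For the second claim, draw the two triples independently and use $u\otimes u'$ and $v\otimes v'$. ∎

**Lemma 5.** *Take a rational gadget, numbers $1\le a\le b$, and an integer $n_0\ge\max(4,|\mathcal Y|,|\Omega|,K,b)$. One can construct in polynomial time an instance $\Theta\in\mathcal M_3$ with $d_1=p+3$, $d_2=|\Omega|+3$, $N\le9n_0^2$ and gap $\Delta=n_0^{-4}$, such that:*

*(i) If the gadget is $a$-cheap, then $T^*(\Theta)=O(a/\Delta^2)$.*

*(ii) If the gadget is $b$-costly, there is a random $\Theta'\in\mathcal M_3$ under which $w_*$ is suboptimal and $\mathbb E\langle w,\Theta'-\Theta\rangle^2\le4\Delta^2/b$ for every $w\in\mathcal W$.*

The arms below have norm at most $2$. Halving them divides every mean reward by $4$, which changes only absolute constants in what follows. We omit this rescaling.

*Proof.* For $t=0,\dots,K$ define the unit vectors
$$o_t=\frac{(K^2-t^2,\ 2Kt)}{K^2+t^2}\in\mathbb R^2 .$$
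They satisfy $\|o_t-o_{t'}\|\ge|t-t'|/K$. Hence $o_t^\top o_{t'}\le1-1/(2K^2)$ for $t\ne t'$.

The left space is $\mathbb R^2\oplus\mathbb R^p\oplus\mathbb R$, and the right space is $\mathbb R^2\oplus\mathbb R^\Omega\oplus\mathbb R$. Set $\Theta=\operatorname{diag}(I_2,0,1)$ and use the following arms.

| Type | Left arms | Right arms |
|---|---|---|
| best | $((1+\Delta)o_0,0,0)$ | $(o_0,0,0)$ |
| target $t\in[K]$ | $(o_t,x_t,0)$ | $(o_t,z_t,0)$ |
| measuring | $(0,y,0)$, $y\in\mathcal Y$ | $(0,e_\omega,0)$, $\omega\in\Omega$ |
| half | $(e_i/2,0,0)$, $i=1,2$ | $(e_i/2,0,0)$, $i=1,2$ |
| short | $(0,0,\Delta)$ | $(0,0,\Delta)$ |

The best pair $w_*$ has mean $1+\Delta$. The pair $w_t$ formed by the two arms of target $t$ has mean $1$. Every other pair has mean at most $1-1/(4n_0^2)$.

**(i)** Let $\lambda$ be the average of five designs. The first is uniform on $\mathcal W$. The second is $\pi/a$ on the measuring pairs. The other three are obtained from the second by replacing the left arm, the right arm, or both, by independent uniform half arms.

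Suppose $\Theta+E$ has rank at most three and $\|E\|_\lambda\le\eta:=c_0\Delta/\sqrt a$, where $c_0$ is a small absolute constant. It suffices to show that $w_*$ remains the unique best pair. Write $E_{00},E_{01},E_{10},E_{11}$ for the blocks of $E$ on the first two summands.

By the uniform design, every mean moves by $O(n_0\eta)$. So only the pairs $w_t$ can compete with $w_*$. The same design bounds the entries of $E_{01}$ and $E_{10}$ by $O(n_0\eta)$. Their operator norms are therefore $O(n_0^{3/2}\eta)$.

The design on two half arms gives $\|E_{00}\|_{\rm op}=O(\eta)$. In particular, the mean of $w_*$ moves by $O(\eta)$.

Apply (4) once with $v=\mathbf 1$ and once with $u=x_t$. This gives, for all $u$ and $v$,
$$(x_t^\top u)^2\le\sum_{y,\omega}\pi_{y\omega}(y^\top u)^2,\qquad (z_t^\top v)^2\le\sum_{y,\omega}\pi_{y\omega}v_\omega^2 .$$
Use these on the columns of $E_{10}$ and the rows of $E_{01}$. The two designs with one half arm then give
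$$|x_t^\top E_{10}o_t|+|o_t^\top E_{01}z_t|=O(\sqrt a\,\eta).$$

Finally, $I_2+E_{00}$ is invertible, so the Schur complement $F=E_{11}-E_{10}(I_2+E_{00})^{-1}E_{01}$ has rank at most one. Moreover $\|F-E_{11}\|_{\rm op}=O(n_0^3\eta^2)=O(\eta)$. Applying (4) to $F$ and using the second design,
$$|x_t^\top E_{11}z_t|\le\Big(\sum_{y,\omega}\pi_{y\omega}(y^\top E_{11}e_\omega)^2\Big)^{1/2}+(1+\sqrt a)\|F-E_{11}\|_{\rm op}=O(\sqrt a\,\eta).$$
Thus the means of $w_*$ and of every $w_t$ move by $O(c_0\Delta)$. This is less than $\Delta/2$ for small $c_0$. Hence $\phi_\Theta(\lambda)\ge\eta^2$, which proves (i).

**(ii)** Draw $(t,u,v)$ as in (3), and put
$$\Theta'=\operatorname{diag}(I_2,0,0)+(0,\sqrt{2\Delta}\,u,1)\,(0,\sqrt{2\Delta}\,v,1)^\top .$$
Since $\|u\|,\|v\|\le n_0$, its nonzero singular values lie in $[1,2]$. The pair $w_t$ now has mean $1+2\Delta$, while $w_*$ still has mean $1+\Delta$.

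Consider a pair with no short arm, with middle blocks $y$ and $z$. Its mean changes by $2\Delta(y^\top u)(z^\top v)$. Here $\|y\|\le1$, and $z$ is zero or a probability vector. By Jensen's inequality and (3), the expected squared change is at most $4\Delta^2/b$. For a pair with a short arm, the squared change is at most $2\Delta^3n_0^2\le4\Delta^2/b$. ∎

If correctness is required only on instances with a unique best pair, an arbitrarily small generic change of the $2\times2$ block of $\Theta'$, within $\mathcal M_3$, breaks any tie for first place. The arguments below are unaffected.

### A.4 Final Lower Bound for the Single-Task Setting

**Proof of Theorem 2.** Since $\varepsilon$ is arbitrary, it suffices to rule out the factor $d^{1-6\varepsilon}$.

Given a list as in Fact 5, build the gadget of Lemma 3 and take its $k$-fold product, with $k=\lceil s^{1/\varepsilon}\rceil$. By Lemma 4, the product is $a^k$-cheap in the NO case and $b^k$-costly in the YES case. Apply Lemma 5 with $n_0=2^{\lceil s\rceil k}$. The resulting instance has $d=p^k+3$ and, for large $n$,
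$$\log N=O(sk)\le(\log d)^{1+\varepsilon},\qquad d^{1-6\varepsilon}a^k=o(b^k).$$

In the NO case, $T^*=O(a^k/\Delta^2)$. In the YES case, averaging over $\Theta'$ gives $\phi_\Theta(\lambda)\le4\Delta^2/b^k$ for every $\lambda$, so $T^*\ge b^k/(2\Delta^2)$. The construction takes time $\mathrm{poly}(n_0)=2^{n^{o(1)}}$. This proves the claim about approximating $T^*$.

Now suppose that an efficient, $\delta$-correct, $d^{1-6\varepsilon}$-competitive learner exists. Its additive term is $\mathrm{poly}(n_0)$. Choose $\log(1/\delta)=\mathrm{poly}(n_0)$ larger than $100$ and larger than $100$ times this term. Put
$$n^*=\Big\lfloor\frac{b^k\log(1/\delta)}{8\Delta^2}\Big\rfloor .$$
Let $\mathcal E$ be the event that the learner stops within $n^*$ samples and returns $w_*$.

- **NO case.** For large $n$ we have $\mathbb E\tau\le n^*/10$. Markov's inequality and correctness give $\mathbb P_\Theta(\mathcal E)\ge0.9-\delta\ge2/3$.
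- **YES case.** Every realization of $\Theta'$ has $\mathbb P_{\Theta'}(\mathcal E)\le\delta$. Averaging Fact 4 over $\Theta'$ gives
$$\mathbb P_\Theta(\mathcal E)\le\frac{\log2+2n^*\Delta^2/b^k}{\log(1/\delta)}\le\frac13 .$$

The reduction knows $\Theta$, so it can simulate the learner for $n^*$ samples. It generates the digits of the Gaussian rewards that the learner reads, with negligible total variation error. This takes time $\mathrm{poly}(n_0)=2^{n^{o(1)}}$ and decides the problem of Fact 5 with bounded error, contradicting the assumption. ∎

### A.5 Multi-task Lower Bound Proof

**Proof of Theorem 3.** Use the arm sets of Appendix A.4 and take $M=N\ge d_1d_2$ tasks. Set $\Theta_1=\Theta$. For $m\ge2$, let $\Theta_m$ be $\Theta$ with the block $I_2$ replaced by $\operatorname{diag}(2,1)$. Assumptions 1 and 2 hold.

In each task $m\ge2$, the pair $w_*$ has mean $2(1+\Delta)$. Any other pair of best or target arms, with indices $t,t'$, has mean at most
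$$(1+\Delta)\big(o_t^\top o_{t'}+(o_0^\top o_t)(o_0^\top o_{t'})\big)\le(1+\Delta)\Big(2-\frac1{2K^2}\Big).$$
All remaining pairs have mean at most $1+\Delta$. So the gap is at least $1/(2n_0^2)$, and $T^*(\Theta_m)\le16Nn_0^4$.

*NO case.* Every multi-task alternative is a single-task alternative for at least one task. Mixing the optimal single-task designs with weights proportional to $T^*(\Theta_m)$ therefore gives
$$T^*\le\sum_mT^*(\Theta_m)=O(a^k/\Delta^2+n_0^8)=O(a^k/\Delta^2).$$

*YES case.* Put $\Theta'_m=\Theta_m+\Theta'-\Theta$, with $\Theta'$ from Lemma 5(ii). These matrices lie in $\mathcal M_3$ and share three-dimensional column and row spaces. Their average has third singular value at least $1$. Thus the new tuple satisfies Assumptions 1 and 2, and $w_*$ is suboptimal in its first task. Every task–pair combination has expected squared change at most $4\Delta^2/b^k$.

These are the two bounds used in Appendix A.4. The same simulation, with $\mathcal E$ the event that the learner stops within $n^*$ samples and returns $w_*$ for the first task, completes the proof. ∎
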